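# A complexity dichotomy for smoothing methods for nonmonotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing method for a linear complementarity problem has a unique Newton direction at every point exactly when the matrix is a $P_0$-matrix, and such problems are NP-hard. We study the same hypothesis for semidefinite linear complementarity problems in horizontal form. We assume that the Newton equation of a Chen-Mangasarian smoothing function is uniquely solvable at every point and under every congruence scaling. Suppose the matrices have one block and the function is self-dual but is not the Chen-Harker-Kanzow-Smale (CHKS) function. We show that the scaled Newton equations then satisfy a bound that depends on the function only. Consequently, given a bound on a solution, an approximate solution of polynomially related size can be found in polynomial time, without monotonicity and without any condition number. The same task is NP-hard for the CHKS function with one block, and for every Chen-Mangasarian function with two or more blocks.

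**Key words.** semidefinite complementarity problem – smoothing function – $P_0$-property – polynomial complexity – NP-hardness

## 1. Introduction

Smoothing, or non-interior continuation, methods for the linear complementarity problem (LCP) need very little to be well defined: the matrix has only to be a $P_0$-matrix. This gives no guarantee of efficiency, since the $P_0$-LCP is NP-hard [13, Sec. 3.4]. Chen and Tseng [5] carried these methods over to semidefinite problems. They proved that Newton directions exist in the monotone case, and they obtained a linear rate in terms of a bound on the inverse Jacobian, which they could estimate under strong monotonicity. In this paper we ask when the existence of the Newton directions is by itself enough for polynomial complexity.

Let $\mathcal X$ be the space of real block-diagonal matrices of order $n\ge2$ with $m$ blocks of given sizes, and let $\mathcal S$ be its subspace of symmetric matrices, with $\langle x,y\rangle:=\mathrm{tr}[xy]$. Given linear mappings $A,B:\mathcal S\to\mathcal S$ and $q\in\mathcal S$, the semidefinite linear complementarity problem (SDLCP) in horizontal form asks for $(x,y)\in\mathcal S\times\mathcal S$ with

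$$x\succeq0,\qquad y\succeq0,\qquad\langle x,y\rangle=0,\qquad Ax+By=q.\tag{1}$$

The standard form $y=Mx+q$ and the optimality conditions of a semidefinite program are special cases. We write $\mathcal L:=\{(u,v):Au+Bv=0\}$, and we call the problem *monotone* if $\langle u,v\rangle\ge0$ on $\mathcal L$. An *$\epsilon$-solution* is a pair $x,y\succeq0$ with $\langle x,y\rangle\le\epsilon$ and $\|Ax+By-q\|\le\epsilon$.

The Chen-Mangasarian class $\mathcal{CM}$ [3, 5] consists of the convex, continuously differentiable $g:\Re\to\Re$ with $0<g'<1$, $g(\lambda)\to0$ as $\lambda\to-\infty$, and $g(\lambda)-\lambda\to0$ as $\lambda\to\infty$. Such a $g$ is *self-dual* if $g(\lambda)-g(-\lambda)=\lambda$ for all $\lambda$. The two usual choices are self-dual. They are the CHKS function [2, 11, 19]

$$g_\alpha(\lambda):=\big(\lambda+(\lambda^2+4\alpha^2)^{1/2}\big)/2,\qquad\alpha>0,\tag{2}$$

and the neural network function $\ln(1+e^\lambda)$. Letting $g$ act on matrices through their eigenvalues, we set $\phi_\mu(x,y):=x-\mu g((x-y)/\mu)$. For $\mu>0$ and nonsingular $s\in\mathcal X$, we approximate (1) by $H_{\mu,s}(x,y)=0$, where

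$$H_{\mu,s}(x,y):=\big(\phi_\mu(sxs^T,s^{-T}ys^{-1}),\ Ax+By-q\big).$$

The scaling $s$ is a change of basis that leaves (1) intact. It appears in [5, Sec. 11], where it is credited to Tsuchiya.

We call $(A,B)$ *$g$-regular* if $\nabla H_{\mu,s}(x,y)$ is invertible for all $x,y,\mu,s$. Monotone problems are $g$-regular for every $g$. For an LCP in standard form (all blocks of size 1), $g$-regularity means that $M$ is a $P_0$-matrix, whatever $g$ is.

Our main result, Theorem 1, concerns the following task: given that (1) has a solution with $\mathrm{tr}[x+y]\le\rho$, find an $\epsilon$-solution whose trace exceeds $\rho$ by at most a prescribed factor. For self-dual $g$ and $g$-regular problems, we prove the following.

- If $m=1$ and $g$ is not a CHKS function, the task can be done in polynomial time, with factor $O(n^3)$.
- If $m\ge2$ or $g$ is a CHKS function, the task is NP-hard, even with factor $2^n$.

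The main step is Prop. 1 in Sec. 3. It shows that, on one block, the diagonal entries of the inverses of the scaled Newton matrices control all their entries, up to an absolute constant. This is false for the LCP. Sec. 2 derives the bound on the diagonal entries. Secs. 4 and 5 turn Prop. 1 into an algorithm, Sec. 6 treats the hard cases, and Sec. 7 gives nonmonotone examples.

For convex symmetric cone programs, a polynomial smoothing method was recently given by Dai, Diao, Liu and Zhang [9]. Semidefinite analogs of $P$-matrices were introduced by Gowda and Song [10]. The method of [5] was extended to the Cartesian $P$-property in [4], and polynomial interior-point methods are known under the Cartesian $P_*(\kappa)$-property [16]. With one block, both properties imply monotonicity. Convergence under a uniform nonsingularity property was studied in [6, 7], to our knowledge without a polynomial bound.

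For the LCP, Burke and Xu [1] estimated the inverse Jacobian through principal pivotal transforms, and [5, Sec. 7] asks for a semidefinite extension. Prop. 1 is in this spirit, although it concerns the scaled Jacobian. Ma, Végh and Vladu [17] recently expressed the handicap of an LCP through the norms of scaled inverses, which are the analogs of the quantities we bound. For a $P_0$-matrix the handicap can be infinite.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Frobenius, trace and spectral norms. For vectors, $\|\cdot\|$ is the Euclidean norm. A linear mapping $R$ on $\mathcal S$ has adjoint $R^*$ and norm $|||R|||:=\max_{\|r\|=1}\|Rr\|$. The Hadamard product is denoted by $\circ$.

## 2. Invertibility of the scaled Jacobian

In this section we express $g$-regularity in terms of the subspaces

$$\mathcal L_s:=\{(sus^T,s^{-T}vs^{-1}):(u,v)\in\mathcal L\}.$$

We call a symmetric matrix $e$ with positive entries *admissible* if no $\mathcal L_s$ contains a nonzero $(u,v)$ with $v=-e\circ u$. For $g\in\mathcal{CM}$, let

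$$c(\lambda,\lambda'):=\int_0^1g'(\lambda'+t(\lambda-\lambda'))\,dt\in(0,1),\qquad d(\lambda,\lambda'):=\frac{1-c(\lambda,\lambda')}{c(\lambda,\lambda')}.$$

**Lemma 1.** (a) *$(A,B)$ is $g$-regular if and only if $[d(\lambda_i,\lambda_j)]$ is admissible for all $\lambda_1,\dots,\lambda_n\in\Re$.*

(b) *If $e$ is admissible and $\omega_1,\dots,\omega_n>0$, then $[\omega_i\omega_je_{ij}]$ is admissible.*

*Proof.* (a) Since $\phi_\mu$ commutes with orthogonal similarities, we can absorb an orthogonal matrix into $s$ and assume that $(sxs^T-s^{-T}ys^{-1})/\mu=\mathrm{diag}[\lambda_1,\dots,\lambda_n]$. Every choice of $s$ and $\lambda_1,\dots,\lambda_n$ occurs in this way. By the Daleckii-Krein formula [5, Lemma 2(a)], the derivative of $\phi_\mu$ at such a point sends $(u,v)$ to the matrix with entries $(1-c_{ij})u_{ij}+c_{ij}v_{ij}$, where $c_{ij}:=c(\lambda_i,\lambda_j)$. After scaling, the kernel of $\nabla H_{\mu,s}$ thus consists of the $(u,v)\in\mathcal L_s$ with $v_{ij}=-d(\lambda_i,\lambda_j)u_{ij}$.

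(b) Replacing $s$ by $\mathrm{diag}[\omega_1,\dots,\omega_n]^{1/2}s$ multiplies $u_{ij}$ by $(\omega_i\omega_j)^{1/2}$ and divides $v_{ij}$ by the same number. □

We call $(A,B)$ *regular* if the matrix of all ones is admissible. Equivalently, $\mathcal L$ contains no nonzero pair $(u,-wuw)$ with $w\succ0$.

**Lemma 2.** *If $(A,B)$ is $g$-regular for some $g\in\mathcal{CM}$, then it is regular. For $g$ given by* (2), *regularity and $g$-regularity are equivalent.*

*Proof.* For the first claim, apply Lemma 1 with equal $\lambda_i$. For $g=g_\alpha$, put $\xi_i:=g(\lambda_i)$. Then $\lambda_i=\xi_i-\alpha^2/\xi_i$, so $d(\lambda_i,\lambda_j)=\alpha^2/(\xi_i\xi_j)$, and Lemma 1 applies again. □

Suppose $(A,B)$ is regular. Since $\dim\mathcal L\ge\dim\mathcal S$, the mapping $(u,v)\mapsto u+v$ is a bijection from $\mathcal L_s$ onto $\mathcal S$. Hence there is a unique linear mapping $R_s$ with

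$$(R_sr,\ r-R_sr)\in\mathcal L_s\qquad\forall r\in\mathcal S.$$

In the standard form, $R_s$ is the inverse of the identity plus the scaled version of $M$.

When $m=1$ and $a,b\in\Re^n$ are unit vectors, we call $\langle bb^T,R_s(aa^T)\rangle$ an *entry* of $R_s$, and a *diagonal entry* if $a=b$. For the LCP only coordinate vectors are available, and these numbers are the ordinary entries. Let

$$\chi(\lambda,\lambda'):=d(\lambda,\lambda)\,d(\lambda',\lambda')/d(\lambda,\lambda')^2.$$

This ratio also occurs in Löwner's test for matrix monotonicity of order two [15].

**Lemma 3.** *Suppose $m=1$ and $(A,B)$ is $g$-regular. Let $\psi$ be a diagonal entry of some $R_s$.*

(a) *We have $1+(\chi(\lambda,\lambda')-1)\psi\ne0$ for all $\lambda,\lambda'$.*

(b) *If $g$ is self-dual and not of the form* (2), *then $|\psi|\le\tau$ for a constant $\tau$ depending on $g$ only.*

*Proof.* (a) Take $\lambda_1=\lambda$ and $\lambda_2=\dots=\lambda_n=\lambda'$. Apply Lemma 1 with $\omega_1=d(\lambda',\lambda')^{1/2}/d(\lambda,\lambda')$ and $\omega_j=d(\lambda',\lambda')^{-1/2}$ for $j\ge2$. It shows that the matrix $e$ with $e_{11}=\chi(\lambda,\lambda')$ and all other entries 1 is admissible.

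Write $\psi=\langle p,R_sp\rangle$ with $p=aa^T$. After absorbing an orthogonal matrix into $s$, we may take $a$ to be the first coordinate vector. The nonzero pair $(u,v):=(R_sp,p-R_sp)\in\mathcal L_s$ has $u_{11}=\psi$. If $1+(e_{11}-1)\psi=0$, then $v=-e\circ u$, a contradiction.

(b) Self-duality gives $c(-\lambda,-\lambda')=1-c(\lambda,\lambda')$, so $\chi(-\lambda,-\lambda')=1/\chi(\lambda,\lambda')$. Since $\chi$ is continuous, either its range contains some interval $[1-\delta,1+\delta]$ with $\delta>0$, or $\chi\equiv1$. In the first case (a) gives $|\psi|\le1/\delta$.

Suppose $\chi\equiv1$. The function $h(\xi):=\xi-g^{-1}(\xi)$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$, and $-d(\lambda,\lambda')$ is its divided difference at $g(\lambda),g(\lambda')$. Thus

$$\frac{h'(\xi_0)h'(\xi)}{(h(\xi)-h(\xi_0))^2}=\frac1{(\xi-\xi_0)^2}\qquad\forall\,\xi>\xi_0>0.$$

Integrating in $\xi$ shows that $h$ is linear fractional on every $(\xi_0,\infty)$, and hence on $(0,\infty)$. Its limits at $0$ and $\infty$ force $h(\xi)=\alpha^2/\xi$ for some $\alpha>0$. Then $g=g_\alpha$, which was excluded. □

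For the neural network function, $d(\lambda,\lambda)=e^{-\lambda}$ and $\lambda\,d(\lambda,0)\to\ln2$ as $\lambda\to\infty$. Hence $\chi(\lambda,0)\to0$, and the range of $\chi$ is $(0,\infty)$. Lemma 3(a) then says that $0\le\psi\le1$.

Accordingly, we say that $(A,B)$ has the *$P_0$-property* if it is regular and all diagonal entries of all $R_s$ lie in $[0,1]$. For an LCP in standard form, this again describes the $P_0$-matrices. Notice that Lemma 3 uses the Jacobian only at points where the scaled $x-y$ differs from a multiple of $I$ by a matrix of rank at most one.

## 3. Diagonal entries bound all entries

For the LCP, the diagonal entries of $R_s$ say nothing about the other entries. If $M$ is a nonzero strictly triangular matrix, the diagonal entries all equal 1, while the others are unbounded as $s$ varies. In this section we show that this cannot happen with one block.

We use Kellogg's inequality [12]: if a homogeneous polynomial $f$ of degree $j$ on $\Re^n$ satisfies $|f|\le\eta$ on the unit sphere, then $\|\nabla f\|\le j\eta$ there. The proof begins with an interpolation argument of Landau's type, which bounds a first derivative by the function and a second-order remainder.

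**Proposition 1.** *Suppose $m=1$, $(A,B)$ is regular, and all diagonal entries of all $R_s$ have absolute value at most $\tau$, where $\tau\ge1$. Then, with $\kappa:=2\cdot10^5\,\tau$,*

$$\|R_sr\|_\infty\le\kappa\|r\|_1\qquad\text{for all }r\in\mathcal S\text{ and all nonsingular }s.\tag{3}$$

*Proof.* The hypothesis is unchanged when $\mathcal L$ is replaced by $\mathcal L_s$, so it suffices to treat $R:=R_I$. Let $k$ be the largest absolute value of an entry of $R$. By the spectral decomposition,

$$\|Rr\|_\infty\le k\|r\|_1,\qquad\|R^*r\|_\infty\le k\|r\|_1\qquad\forall r\in\mathcal S.\tag{4}$$

We must show that $k\le\kappa$, so we may assume $k>36\tau$. Put $\delta:=(\tau/k)^{1/2}<1/6$ and $t:=\delta/k$.

We first compare $R$ with a nearby scaling. Fix unit vectors $a,b$, and let $p:=aa^T$, $w:=I+tbb^T$ and $s:=w^{1/2}$. By regularity, there is a pair $(u,v)\in\mathcal L$ with $sus+s^{-1}vs^{-1}=s^{-1}ps^{-1}$, that is, $wuw+v=p$. Since $\|s^{-1}a\|\le1$,

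$$|\langle p,u\rangle|=|\langle s^{-1}ps^{-1},R_s(s^{-1}ps^{-1})\rangle|\le\tau.\tag{5}$$

Define

$$Ez:=wzw-z=t(bb^Tz+zbb^T)+t^2(b^Tzb)bb^T,$$

so that $\|Ez\|_1\le3t\|z\|_\infty$. From $u+v=p-Eu$ we get $u=Rp-REu$. As $3kt\le1/2$, (4) yields

$$\|u\|_\infty\le2k,\qquad\|u-Rp\|_\infty\le6k^2t.$$

Moreover,

$$\begin{aligned}\langle p,Rp\rangle-\langle p,u\rangle&=\langle R^*p,Eu\rangle\\&=2t\,b^T(R^*p)(Rp)b+t^2\big(b^T(R^*p)b\big)\big(b^T(Rp)b\big)+\langle R^*p,E(u-Rp)\rangle.\end{aligned}$$

By (5), the left-hand side has absolute value at most $2\tau$. The last two terms are bounded in absolute value by $k^2t^2\le\tau$ and $18k^3t^2=18\tau$. Therefore

$$|b^T(R^*p)(Rp)b|\le21\tau/(2t)=10.5\,\delta k^2.$$

Let $U:=(R+R^*)/2$ and $V:=(R-R^*)/2$. The matrices $Up$ and $Vp$ are symmetric, so their commutator is skew-symmetric, and the last inequality becomes

$$\big|\,\|(Up)b\|^2-\|(Vp)b\|^2\,\big|\le10.5\,\delta k^2.\tag{6}$$

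This holds for all unit vectors $a$ and $b$.

Next we use (6) with $b=a$. The quartic form $a\mapsto\langle aa^T,U(aa^T)\rangle$ gives the diagonal entries of $R$, so it is bounded by $\tau$ on the unit sphere. Its gradient is $4(Up)a$, so Kellogg's inequality gives $\|(Up)a\|\le\tau=\delta^2k$. Hence

$$\|(Vp)a\|^2\le\delta^4k^2+10.5\,\delta k^2\le11\,\delta k^2.\tag{7}$$

Now fix a unit vector $b$ and consider the cubic form $f(a):=b^T\big(V(aa^T)\big)a$. By (7), $|f|\le(11\delta)^{1/2}k$ on the unit sphere. With $z:=ab^T+ba^T$, the derivative of $f$ at $a$ in the direction $b$ is

$$b^T(Vp)b+b^T(Vz)a=b^T(Vp)b+\tfrac12\langle z,Vz\rangle=b^T(Vp)b,$$

because $V^*=-V$. Kellogg's inequality bounds this in absolute value by $3(11\delta)^{1/2}k$. Since $b$ was arbitrary, $\|Vp\|_\infty^2\le99\,\delta k^2$. Using (6) once more gives $\|Up\|_\infty^2\le110\,\delta k^2$. Thus

$$k=\max_{\|a\|=1}\|Up+Vp\|_\infty\le21\,\delta^{1/2}k.$$

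It follows that $\delta\ge1/441$, so $k=\tau/\delta^2\le441^2\tau\le\kappa$. □

Combining Prop. 1 with Lemmas 2 and 3 gives the following.

**Corollary 1.** *Suppose $m=1$. If $(A,B)$ is $g$-regular for a self-dual $g\in\mathcal{CM}$ not of the form* (2), *then* (3) *holds with $\kappa$ depending on $g$ only. If $(A,B)$ has the $P_0$-property, then* (3) *holds with $\kappa=2\cdot10^5$.*

## 4. Boundedness and the solution set

In this section and the next, we assume that $(A,B)$ is regular and that (3) holds with an integer $\kappa\ge1$. Then

$$\|R_sr\|\le\sqrt n\,\kappa\|r\|_1\le n\kappa\|r\|.\tag{8}$$

Let $K:=9n^2\kappa^2$. The next lemma takes the place of monotonicity, under which it holds with $K=1$.

**Lemma 4.** *If $x,y,\bar x,\bar y\succeq0$ and $Ax+By=A\bar x+B\bar y$, then*

$$\langle x,\bar y\rangle+\langle\bar x,y\rangle\le K\big(\langle x,y\rangle+\langle\bar x,\bar y\rangle\big).$$

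*Proof.* By adding a small multiple of $I$ to all four matrices and passing to the limit, we may assume that they are positive definite. Choose $s$ with $s(x+\bar x)s^T=s^{-T}(y+\bar y)s^{-1}$, which is the Nesterov-Todd scaling [18]. Replace the four matrices by their scaled versions. This preserves the inner products in the statement.

Now $r:=x-\bar y=y-\bar x$. With $\Gamma:=\langle x,y\rangle+\langle\bar x,\bar y\rangle$, we have

$$\|r\|^2=\Gamma-\langle x,\bar x\rangle-\langle y,\bar y\rangle\le\Gamma.$$

The pair $(u,v):=(x-\bar x,y-\bar y)$ lies in $\mathcal L_s$ and has $u+v=2r$, so $u=2R_sr$. By (8),

$$\langle x,\bar y\rangle+\langle\bar x,y\rangle=\Gamma-\langle u,v\rangle=\Gamma+\|2R_sr-r\|^2-\|r\|^2\le(2n\kappa+1)^2\,\Gamma\le K\Gamma.\qquad\square$$

**Corollary 2.** *The solution set of* (1) *is convex. It is nonempty and bounded if $A\bar x+B\bar y=q$ for some $\bar x,\bar y\succ0$.*

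*Proof.* For two solutions, Lemma 4 shows that both cross products vanish, which gives convexity. Comparing a solution with $(\bar x,\bar y)$ gives boundedness.

For existence, let $\Theta$ be the set of $\theta\in(0,1]$ for which

$$Ax+By=(1-\theta)q+\theta(A+B)I,\qquad y=\theta x^{-1},\qquad x\succ0$$

has a solution. Then $1\in\Theta$. By regularity and the implicit function theorem, $\Theta$ is open in $(0,1]$. Lemma 4, applied with the pair $(1-\theta)(\bar x,\bar y)+\theta(I,I)$, bounds these solutions uniformly in $\theta$. So $\Theta$ is also closed in $(0,1]$, and $\Theta=(0,1]$. Any cluster point of the solutions as $\theta\downarrow0$ satisfies (1). □

## 5. Algorithm description and complexity

For $\rho\ge1$ and $\theta\in(0,1]$, let $q_\theta:=(1-\theta)q+\theta\rho(A+B)I$.

**Algorithm 1.** *Let $\sigma:=1/(720\kappa^4n^4)$ and $w^0:=\rho I$. For $t=0,1,\dots$, set $\theta_t:=(1-\sigma)^t$ and $\mu_t:=\rho\,\theta_t^{1/2}$, and let $(x^t,y^t)$ solve*

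$$Ax+By=q_{\theta_t},\qquad y+\mu_t^2(w^t)^{-1}x(w^t)^{-1}=2\mu_t^2(w^t)^{-1}.\tag{9}$$

*Then choose any $w^{t+1}\in\mathcal S$ with $x^t\preceq w^{t+1}\preceq(1+\sigma)x^t$.*

For every self-dual $g$, (9) is a Newton step for $H_{\mu,s}$, with $q$ replaced by $q_{\theta_t}$. The step is taken at $(w^t,\mu_t^2(w^t)^{-1})$, with $\mu=\mu_t/g(0)$ and $s=(w^t/\mu_t)^{-1/2}$. The freedom in $w^{t+1}$ allows for rounding.

The iterates will be positive definite, so the method can also be read as an infeasible interior-point method. Its design is standard; see [14], and see [20] for rescaled smoothing steps. What is new is that (3) and Lemma 4 are available without monotonicity.

**Proposition 2.** *Suppose $(A,B)$ is regular,* (3) *holds with an integer $\kappa\ge1$, and* (1) *has a solution $(x^*,y^*)$ with $\mathrm{tr}[x^*+y^*]\le\rho$. Then Algorithm 1 is well defined, and $\mathrm{tr}[x^t+y^t]\le18\kappa^2n^3\rho$ for all $t$. For $\epsilon\in(0,1)$, the pair $(x^t,y^t)$ is an $\epsilon$-solution whenever*

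$$t\ge720\kappa^4n^4\ln\big(\max\{n\rho^2,\ \|\rho(A+B)I-q\|\}/\epsilon\big).\tag{10}$$

*For rational $A,B,q,\rho,\epsilon$, such a pair can be computed in time polynomial in $\kappa$ and the input length.*

*Proof.* At iteration $t$, define the scaled version of any pair $(x,y)$ by

$$\hat x:=(w^t)^{-1/2}x(w^t)^{-1/2},\qquad\hat y:=\mu_t^{-2}(w^t)^{1/2}y(w^t)^{1/2}.$$

This maps $\mathcal L$ onto $\mathcal L_s$ with $s=(w^t/\mu_t)^{-1/2}$, and the second equation in (9) becomes $\hat x+\hat y=2I$. By regularity, (9) has a unique solution. Its scaled version is $(I+d^t,I-d^t)$ for some $d^t\in\mathcal S$. We prove by induction that

$$\|d^t\|\le\beta:=1/(4\sqrt n\,\kappa).\tag{11}$$

For $t=0$ we have $x^0=y^0=\rho I$ and $d^0=0$.

Assume (11), and drop the index $t$. Then $x,y\succ0$, and $\mu^{-2}xy$ is similar to $I-d^2$. Hence

$$\langle x,y\rangle\le n\mu^2,\qquad y\succeq\tfrac12\mu^2x^{-1},\qquad x\succeq\tfrac12\mu^2y^{-1}.\tag{12}$$

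The pair $(\bar x,\bar y):=(1-\theta)(x^*,y^*)+\theta\rho(I,I)$ satisfies $A\bar x+B\bar y=q_\theta$ and $\langle\bar x,\bar y\rangle\le n\mu^2$. Lemma 4 gives $\theta\rho\,\mathrm{tr}[x+y]\le2Kn\mu^2$, that is,

$$\mathrm{tr}[x+y]\le2Kn\rho.\tag{13}$$

The pair

$$(x',y'):=(x,y)-\sigma\theta\,(\rho I-x^*,\ \rho I-y^*)$$

satisfies the first equation in (9) at iteration $t+1$. In the rest of the induction step, hats refer to the scaling of that iteration.

The choice of $w^{t+1}$ gives $\|\hat x-I\|_1\le n\sigma$. The matrix $\hat y$ has the same eigenvalues as $\mu_{t+1}^{-2}y^{1/2}w^{t+1}y^{1/2}$. So its ordered eigenvalues are those of $I-d^2$, multiplied by factors in $[1,1+3\sigma]$. Thus $\|\hat y-I\|_1\le\|d\|^2+3n\sigma$.

Since $0\preceq x^*,y^*\preceq\rho I$, we obtain from (12) that

$$\|\hat x'-\hat x\|_1\le\sigma\theta\rho\,\mathrm{tr}[x^{-1}]\le\frac{2\sigma\,\mathrm{tr}[y]}{\rho},\qquad\|\hat y'-\hat y\|_1\le\frac{\sigma\theta\rho\,\mathrm{tr}[w^{t+1}]}{\mu_{t+1}^2}\le\frac{2\sigma\,\mathrm{tr}[x]}{\rho}.$$

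Together with (13) and $5Kn\sigma=\beta^2$, these bounds yield

$$\Delta:=\|\hat x'-I\|_1+\|\hat y'-I\|_1\le\beta^2+4n\sigma+4Kn\sigma\le2\beta^2.$$

The difference $(x^{t+1}-x',y^{t+1}-y')$ lies in $\mathcal L$. Therefore

$$d^{t+1}=\hat x'-I+R_s(2I-\hat x'-\hat y'),$$

and (8) gives $\|d^{t+1}\|\le2\sqrt n\,\kappa\Delta\le\beta$. This completes the induction.

The trace bound is (13). The bound (10) follows from $\langle x^t,y^t\rangle\le n\rho^2\theta_t$ and $Ax^t+By^t-q=\theta_t(\rho(A+B)I-q)$.

Finally, (12) and (13) give $x^t\succeq(\theta_t\rho/(4Kn))I$. So a valid $w^{t+1}$ is obtained by symmetrically rounding the entries of $(1+\sigma/2)x^t$ to within $\sigma\theta_t\rho/(8Kn^2)$. With this choice, each system (9), up to the first $t$ satisfying (10), has rational coefficients of polynomial length. □

## 6. The dichotomy

Fix $g\in\mathcal{CM}$, the number of blocks $m$, and a function $\Lambda(n)\ge1$. We consider the following task.

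**Task T.** The input consists of the block sizes and rational $A,B,q$, $\rho\ge1$ and $\epsilon\in(0,1)$. It is promised that $(A,B)$ is $g$-regular and that (1) has a solution with $\mathrm{tr}[x+y]\le\rho$. Find an $\epsilon$-solution with $\mathrm{tr}[x+y]\le\Lambda(n)\rho$.

**Theorem 1.** (a) *If $m=1$ and $g$ is self-dual and not of the form* (2), *then Task T is solvable in polynomial time with $\Lambda(n)=Cn^3$, where $C$ depends on $g$ only.*

(b) *If $m=1$ and $g$ is of the form* (2), *then Task T is NP-hard with $\Lambda(n)=C2^n$, for every integer $C\ge1$.*

(c) *If $m\ge2$, the conclusion of* (b) *holds for every $g\in\mathcal{CM}$, even for problems in standard form.*

*Proof.* Part (a) follows from Cor. 1 and Prop. 2.

For (b) and (c) we reduce from the subset sum problem: given positive integers $c_0,\dots,c_k$, decide whether $\sum_{i=1}^kc_iz_i=c_0$ for some $z\in\{0,1\}^k$. Put $\rho:=2n$ and $T:=C2^n\rho$. In each case we construct a $g$-regular problem with two properties.

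(i) A solution $z$ of the subset sum problem gives a solution of (1) with trace at most $\rho$.

(ii) In every $\epsilon$-solution with trace at most $T$, certain entries $z_1,\dots,z_k$ of $x$ lie within $O(T^2\sqrt\epsilon)$ of $\{0,1\}$ and satisfy $\sum_ic_iz_i-c_0=O(T^2\sqrt\epsilon)$.

The constants in $O(\cdot)$ are absolute. So for a suitable $\epsilon$ of polynomial length, rounding the $z_i$ gives an exact solution. We can then decide the subset sum problem by running an algorithm for Task T up to its time bound and checking the rounded output.

(b) Let $n:=3k+3$, $P:=\{1,2\}$ and $J:=\{3,\dots,n\}$. Label the elements of $J$ as $e_1,\dots,e_k$, $f_1,\dots,f_k$ and $h_0,\dots,h_k$. Let $D$ be the diagonal matrix indexed by $J$ with ones at the $f_i$ and zeros elsewhere. The equation $Ax+By=q$ consists of one scalar equation for each entry on or above the diagonal:

$$x_{PP}=\mathrm{diag}[1,0],\qquad y_{JJ}=D,$$

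$$(x_{1j},x_{2j})=\begin{cases}(0,\ 0)&\text{if }j=e_i,\\(x_{e_ie_i},\ 0)&\text{if }j=f_i,\\(0,\ x_{f_if_i}-x_{e_ie_i})&\text{if }j=h_i,\ i\ge1,\\(0,\ \sum_ic_ix_{e_ie_i}-c_0)&\text{if }j=h_0.\end{cases}$$

By Lemma 2, it suffices to check regularity. Let $(u,-wuw)\in\mathcal L$ with $w\succ0$, and put $l:=w_{PJ}w_{JJ}^{-1}$. From $u_{PP}=0$ and $(wuw)_{JJ}=0$ we get

$$u_{JJ}=-l^Tu_{PJ}-u_{JP}\,l.$$

In particular, for $j\in J$, $u_{Pj}=0$ implies $u_{jj}=0$. The homogeneous equations now give $u_{Pj}=0$ successively for $j=e_i$, $j=f_i$ and $j=h_i$. Hence $u=0$.

For (i), let $\mathbf 1_j$ be the $j$th coordinate vector, $a:=\mathbf 1_1+\sum_iz_i\mathbf 1_{f_i}$ and $b_i:=\mathbf 1_{f_i}-z_i\mathbf 1_1$. Then

$$x:=aa^T+\sum_iz_i\mathbf 1_{e_i}\mathbf 1_{e_i}^T,\qquad y:=\sum_ib_ib_i^T$$

satisfy (1), and $\mathrm{tr}[x+y]\le4k+1\le\rho$.

For (ii), put $z_i:=x_{e_ie_i}$. Since $x\succeq0$ and $x_{22}\le\epsilon$, we have $|x_{2j}|\le\sqrt{T\epsilon}$ for all $j$. The equations for $h_0,\dots,h_k$ therefore give

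$$\sum_ic_iz_i-c_0=O(T\sqrt\epsilon),\qquad x_{f_if_i}-z_i=O(T\sqrt\epsilon).$$

Also $\|xy\|\le T\|x^{1/2}y^{1/2}\|\le T\sqrt\epsilon$. For $f=f_i$, the linear equations give

$$(xy)_{1f}=y_{1f}+x_{1f}+O(T\epsilon),\qquad(xy)_{ff}=x_{1f}y_{1f}+x_{ff}+O(T\epsilon).$$

Eliminating $y_{1f}$ yields $x_{ff}-x_{1f}^2=O(T^2\sqrt\epsilon)$. Since $x_{1f}=z_i+O(\epsilon)$, we obtain $z_i-z_i^2=O(T^2\sqrt\epsilon)$, which proves (ii).

(c) It suffices to treat $m=2$, since further blocks of size 1 can be added with the equation $y_{jj}=0$. The first block of $x$ has order $k$ and diagonal entries $z_i$. The second has order $3k+2$, with diagonal entries $\xi_i,\eta_i,\eta_i'$ and two more.

The equation is $y=Mx+q$, where $Mx+q$ is diagonal and vanishes on the first block. In the positions of $\xi_i,\eta_i,\eta_i'$ its entries are, respectively,

$$2\epsilon(\eta_i+\eta_i'-1),\qquad z_i-2\epsilon\xi_i,\qquad1-z_i-2\epsilon\xi_i.$$

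Its last two entries are $\pm(\sum_ic_iz_i-c_0)$.

Suppose a pair $(u,v)\in\mathcal L$ satisfies $v=-e\circ u$ after scaling, where $e$ has positive entries. On each block, the inner product of $u$ and $v$ is then negative unless both vanish there. Since $v$ vanishes on the first block, so does $u$. The restriction of $M$ to the second block is skew-symmetric, so $u=v=0$. By Lemma 1, the problem is $g$-regular for every $g$.

For (i), take $x$ diagonal with $\xi_i=0$, $\eta_i=1-z_i$, $\eta_i'=z_i$ and the last two entries zero.

For (ii), the diagonal entries of $Mx+q$ are at least $-\epsilon$. Hence

$$\eta_i+\eta_i'\ge1/2,\qquad0\le z_i\le1+\epsilon,\qquad\Big|\sum_ic_iz_i-c_0\Big|\le\epsilon.$$

Moreover $\langle x,Mx+q\rangle\le2T\epsilon$, so the three terms of this inner product with index $i$ sum to at most $3T\epsilon$. Their sum is $\eta_iz_i+\eta_i'(1-z_i)-2\epsilon\xi_i$. Thus $\min\{z_i,1-z_i\}\le10T\epsilon$, which proves (ii). □

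By Cor. 1, part (a) remains true if the promise of $g$-regularity is replaced by the $P_0$-property. More generally, Props. 1 and 2 apply to every regular one-block problem for which a bound $\tau$ on the diagonal entries is known. The running time and the factor $\Lambda$ are then polynomial in $\tau$ as well.

## 7. Nonmonotone examples

In this section we show that neither hypothesis of Cor. 1 forces monotonicity. Both examples have one block and are in standard form.

**Example 1.** Let $p_0:=\mathrm{diag}[1,0,\dots,0]$ and $M_\gamma u:=u+\gamma\,\mathrm{tr}[u]\,p_0$. We show that $M_{1/3}$ has the $P_0$-property.

We first claim that, for $|\gamma|<1/2$, the mapping $u\mapsto M_\gamma u+wuw+t\langle p,u\rangle p$ is invertible for all $w\succ0$, $t\ge0$ and $p=aa^T$. Let $G$ be the inverse of $u\mapsto u+wuw$. By the Sherman-Morrison formula, the claim is that $1+\gamma\langle p_0,z\rangle\ne0$, where

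$$z:=GI-\frac{t\langle p,GI\rangle}{1+t\langle p,Gp\rangle}\,Gp.$$

We have $\|GI\|_\infty\le1$ and $\|Gp\|^2\le\langle p,Gp\rangle$. In an eigenbasis of $w$, with eigenvalues $w_i$,

$$\langle p,Gp\rangle=\sum_{i,j}\frac{a_i^2a_j^2}{1+w_iw_j}\ge\Big(\sum_i\frac{a_i^2}{1+w_i^2}\Big)^2=\langle p,GI\rangle^2.$$

Hence $\|z\|_\infty\le2$, and the claim follows.

The case $t=0$ gives regularity. A negative diagonal entry $\psi$ would give a singular mapping with $t=-1/\psi$, as in the proof of Lemma 3(a). So the diagonal entries are nonnegative. Exchanging $x$ and $y$ replaces $M_{1/3}$ by its inverse $M_{-1/4}$, and $\psi$ by $1-\psi$. So the diagonal entries for $M_{1/3}$ are also at most 1.

For this problem $R_Ir=r/2-\mathrm{tr}[r]\,p_0/14$, so $|||R_I|||\ge\sqrt n/14-1/2$. Monotone problems have $|||R_I|||\le1$, so the problem is not monotone for large $n$. The example also shows that (3) has no dimension-free analog in the Frobenius norm.

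**Example 2.** Let $Mu:=cuc^T$, where the real matrix $c$ has its numerical range in the sector $\Sigma:=\{\zeta\in\mathbb C:|\arg\zeta|\le\pi/3\}$. Scaling replaces $c$ by $c_s:=s^{-T}cs^{-1}$, whose numerical range also lies in $\Sigma$.

By the Crouzeix-Palencia theorem [8], if $f$ is a matrix-valued function holomorphic near the numerical range of $c_s$, then $\|f(c_s)\|_\infty$ is at most $1+\sqrt2$ times the maximum of $\|f\|_\infty$ on that range. We apply this once to each factor of $c_s\otimes c_s$. Since $|1+\zeta\zeta'|\ge\sqrt3/2$ on $\Sigma\times\Sigma$, the problem is regular and

$$|||R_s|||\le\|(I+c_s\otimes c_s)^{-1}\|_\infty\le2(1+\sqrt2)^2/\sqrt3<7.$$

Let $g:=(1-\delta)g_1+\delta g_2$ with $\delta:=1/40$, which is a self-dual member of $\mathcal{CM}$. It is not of the form (2), because $g(0)^2=(1+\delta)^2$ differs from $\lim_{\lambda\to-\infty}|\lambda|g(\lambda)=1+3\delta$.

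We have $0<g_2'\le4g_1'$ and, by self-duality, $0<1-g_2'\le4(1-g_1')$. So the function $d$ for $g$ differs from that for $g_1$ by a factor in $[1-5\delta,1+5\delta]$. By Lemma 1 and the proof of Lemma 2, a singular Jacobian would give a nonzero $u$ with $u=-R_s(e\circ u)$, where all $|e_{ij}|\le1/8$. This is impossible,  so the problem is $g$-regular.

In particular, let $n$ be even and $c=(I+\sqrt3\,j)/2$, with $j$ skew-symmetric and orthogonal. Then $\langle u,Mu\rangle=-\|u\|^2/2$ for all $u\in\mathcal S$ with $uj=-ju$. These $u$ form a subspace of dimension $n(n+2)/4$, which is more than half the dimension of $\mathcal S$.

## 8. Possible extensions

For self-dual smoothing functions, we have determined when the existence of all scaled Newton directions makes Task T tractable. We made no attempt to optimize the constant in Prop. 1 or the exponent in Prop. 2, and Algorithm 1 is not meant for practical use.

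Several questions are left open.

- Theorem 1(b) uses the horizontal form. We do not know the complexity of regular one-block problems in standard form, or of one-block problems that are uniquely solvable for every $q$.
- The proof of Theorem 1(a) covers every $g\in\mathcal{CM}$ for which $\chi$ takes values on both sides of 1. It does not cover functions with $\chi\ge1$ or $\chi\le1$ throughout, and it needs all scalings $s$.
- For the neural network function, we do not know whether full $g$-regularity allows a nonmonotone one-block problem. Example 1 shows that the weaker $P_0$-property, which is all that the proof uses, does.

Finally, Cor. 1 applies to a nonlinear one-block problem $y=F(x)$. If its scaled Jacobians are invertible everywhere for a self-dual $g$ other than (2), then every linearization is $g$-regular, and (3) holds uniformly in $x$. A complexity bound along our lines would also require control of the linearization error and a nonlinear version of Lemma 4.

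## References

[1] Burke, J., Xu, S.: Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. **112**, 53–76 (2002)

[2] Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)

[3] Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. **5**, 97–138 (1996)

[4] Chen, X., Qi, H.: Cartesian P-property and its applications to the semidefinite linear complementarity problem. Math. Program. **106**, 177–201 (2006)

[5] Chen, X., Tseng, P.: Non-interior continuation methods for solving semidefinite complementarity problems. Math. Program. **95**, 431–474 (2003)

[6] Chua, C.B., Lin, H., Yi, P.: Uniform nonsingularity and complementarity problems over symmetric cones. Report, Nanyang Technological University, Singapore

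[7] Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **20**, 2560–2583 (2010)

[8] Crouzeix, M., Palencia, C.: The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl. **38**, 649–655 (2017)

[9] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

[10] Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)

[11] Kanzow, C.: Some noninterior continuation methods for linear complementarity problems. SIAM J. Matrix Anal. Appl. **17**, 851–868 (1996)

[12] Kellogg, O.D.: On bounded polynomials in several variables. Math. Z. **27**, 55–64 (1928)

[13] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991

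[14] Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. **7**, 86–125 (1997)

[15] Löwner, K.: Über monotone Matrixfunktionen. Math. Z. **38**, 177–216 (1934)

[16] Luo, Z.Y., Xiu, N.H.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A **52**, 1769–1784 (2009)

[17] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

[18] Nesterov, Y.E., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)

[19] Smale, S.: Algorithms for solving equations. In: *Proceedings of the International Congress of Mathematicians*, American Mathematical Society, Providence, pp. 172–195, 1987

[20] Xu, S., Burke, J.V.: A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques. Math. Program. **86**, 91–103 (1999)
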